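\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Nearly exact and nearly most accurate\\ conditional confidence limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coverage error of a higher-order confidence limit is usually a fixed power of the sample size $n$, and its conditional and optimality properties are usually known to third order. For analytic models with continuous observations and nuisance parameters, we construct limits whose coverage error, given the whole vector of residuals, is $O(e^{-cn})$. These limits are also most accurate up to $O(e^{-cn})$. Once the nuisance parameter is averaged over any fixed fraction of a standard error, no conditionally valid limit covers a false value less often by more than this amount. In full exponential families both results hold without conditioning, for nonlinear parameters of interest. Heteroskedastic Student-$t$ regression and beta regression are covered.
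\end{abstract}

\section{Introduction}

In practice, a confidence limit is judged by how often it excludes the true value of the parameter and by how often it fails to exclude false values. One may also ask that the first frequency be correct among samples that resemble the one at hand. Exact answers exist in two classical cases. A canonical parameter of an exponential family has a uniformly most accurate unbiased limit (Lehmann and Scheff\'e, 1955). In a location--scale model there are limits that are exact given the standardized residuals (Fisher, 1934). In most other models one relies on approximations.

Pinheiro, Ferrari and Medeiros (2018) subtract a Cornish--Fisher quantile from the score function and obtain limits with unconditional coverage error $O(n^{-3/2})$. They prove this for one parameter and state it for models with nuisance parameters. The second statement needs a correction; see Example 2.

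Any fixed power of $n$ can be reached by successive corrections (Welch, 1947; Chernoff, 1949; Withers, 1989) or by iterating the bootstrap (Beran, 1987; Lee and Young, 2005). For recent work at fixed order, see He, Lam and Yan (2026). Conditional accuracy to third order is provided by the $r^*$ statistic (Barndorff-Nielsen, 1986); see Fraser and Reid (1995), DiCiccio and Young (2008), and Davison and Reid (2021) for related methods. Optimality of average power goes back to Wald (1943), and a third-order optimality theory is given by Pfanzagl and Wefelmeyer (1978). Elliott, M\"uller and Watson (2015) certify near optimality numerically in individual problems. We know of no published general result on conditional coverage, or on optimality, with an exponentially small error.

This paper gives such results. The proposed limits have three features. First, their coverage is correct up to a relative error $e^{-cn}$, conditionally on residuals which, together with an estimate of the parameter, determine the data. This holds down to exponentially small tail probabilities. Second, they are most accurate up to $e^{-cn}$, for all false values at once, after local averaging over the nuisance parameter. A competitor can gain more only in proportion to its own undercoverage. Third, they agree with the Wald limits up to $O_p(n^{-1})$, so conditioning costs no first-order efficiency. In exchange, we assume that the model is analytic in its parameter and that the data are continuous.

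Section 2 introduces the basic condition and treats one parameter. Section 3 contains the coverage and optimality theorems. Section 4 shows that they apply to general models given the residuals. Section 5 concludes, and the proofs are in the appendices.

\section{One parameter}

Let $h=1/n$, let $\Phi$ be the standard normal distribution function, and put
$$
u_\alpha=\Phi^{-1}(\alpha),\qquad \omega=u_\alpha/\sqrt n,\qquad N_h(w)=(2\pi h)^{-1/2}e^{-w^2/(2h)}.
$$
The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $\alpha$ or the parameter point. All statements are for sufficiently large $n$.

A function, which may depend on $n$, is called \emph{admissible} at a point if it is holomorphic and bounded by $C$ on a complex ball of radius $c$ around that point. Admissibility is preserved by products, composition and differentiation, and by division by a coordinate on whose zero set the function vanishes. It is also preserved by the implicit function theorem when the inverse Jacobian is bounded. Except for the Fourier integrand in Example 1, our functions are real at real arguments.

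We state the basic condition for $\theta\in\Theta\subset\mathbb R^d$, since it is used unchanged in Section 3. Fix compact sets $\Theta_0\subset\operatorname{int}\Theta_1$ and $\Theta_1\subset\operatorname{int}\Theta$.

\paragraph{Condition S.} There is a statistic $S\in\mathbb R^d\cup\{\infty\}$ such that the law of the data given $S=s\ne\infty$ is free of $\theta$ and, uniformly in $\theta\in\Theta_1$:
\begin{itemize}
\item[(S1)] for each $\eta>0$ there is $c_\eta>0$ with $P_\theta(|S-\theta|>\eta)=O(e^{-c_\eta n})$;
\item[(S2)] for $|s-\theta|<c$, the statistic $S$ has density
$$
(2\pi h)^{-d/2}e^{-I(s,\theta)/h}a(s,\theta)\{1+O(e^{-cn})\}.
$$
Here $I$ and $a$ are admissible at $(\theta,\theta)$, and $a(\theta,\theta)\ge c$. The function $I$ and its gradient vanish on the diagonal. The eigenvalues of $i(\theta)=\partial_s^2I(\theta,\theta)$ are at least $c$.
\end{itemize}

Let $d=1$ and $W(\theta)=\operatorname{sign}(S-\theta)\{2I(S,\theta)\}^{1/2}$. Near zero, $W=W(\theta)$ has density $N_h(w)m(w)\{1+O(e^{-cn})\}$, where $m$ is admissible in $(\theta,w)$. Let $k_n=\lfloor c_*n\rfloor$, with $c_*>0$ small and fixed. Write $\mathcal Df(w)=\{f(w)-f(0)\}/w$ and define
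\begin{equation}\label{rho}
m_0=m,\qquad m_{k+1}=h\,\partial_w\mathcal Dm_k,\qquad \rho=\sum_{k<k_n}\mathcal Dm_k .
\end{equation}
This is the recursion of Bleistein (1966), which underlies the formula of Lugannani and Rice (1980). The function $\rho$ is admissible and, uniformly for small $|\omega|$,
\begin{equation}\label{tail}
P_\theta(W\le\omega)=\alpha-hN_h(\omega)\rho(\omega)+O(e^{-cn});
\end{equation}
see Appendix B. Let $g=g(\theta,\omega)$ solve
$$
\int_0^g e^{-\omega t-ht^2/2}m(\omega+ht)\dd t=\rho(\omega).
$$
Moving the threshold from $\omega$ to $\omega+hg$ cancels the second term in (\ref{tail}). The confidence limit is the root of $W(\theta)=\omega+hg(\theta,\omega)$.

\paragraph{Remark 1.} With one parameter, the exact distribution of $W$ could in principle be used instead. With nuisance parameters the threshold has to be estimated, and estimating it changes the probability that it was meant to correct.

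\section{Scalar parameter of interest and nuisance parameters}

Let $\theta=(\psi,\lambda)$, with $\psi$ scalar, $\lambda\in\mathbb R^p$ and $d=p+1$ fixed. Assume Condition S and put $\sigma^2=i_{\psi\psi}-i_{\psi\lambda}i_{\lambda\lambda}^{-1}i_{\lambda\psi}$. For $\psi$ near the first component $s_\psi$ of $s$, let $x=x(s,\psi)$ be the local minimizer of $\lambda\mapsto I(s,(\psi,\lambda))$, and let
$$
w=w(s,\psi)=\operatorname{sign}(s_\psi-\psi)\{2I(s,(\psi,x))\}^{1/2}.
$$
The expression in braces is $(s_\psi-\psi)^2$ times an admissible function that equals $\sigma^2(s)$ at $\psi=s_\psi$. Hence $s\mapsto(w,x)$ is an admissible change of variables with admissible inverse. Write $v=x-\lambda$. Under $P_\theta$, the density of $(W,X)=(w(S,\psi),x(S,\psi))$ near $(0,\lambda)$ is
\begin{equation}\label{joint}
N_h(w)(2\pi h)^{-p/2}e^{-\varphi(w)/h}\,\bar a(w)\{1+O(e^{-cn})\}.
\end{equation}
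Here $\varphi$ and $\bar a$ are admissible functions of $(\psi,x,v,w)$, of which only the last argument is shown. The function $\varphi$ vanishes to second order on $v=0$, with uniformly positive definite Hessian in $v$.

Let $m(\psi,\lambda,w)$ be the integral of $(2\pi h)^{-p/2}e^{-\varphi/h}\bar a$ over $v$ in a small fixed cube centred at zero, with $x=\lambda+v$. Define $\rho$ by (\ref{rho}), and put
\begin{align}\label{H}
H(g)={}&\int_0^g\exp\Big\{-\omega t-\frac{ht^2}{2}-\frac{\varphi(\omega+ht)-\varphi(\omega)}{h}\Big\}\bar a(\omega+ht)\dd t\nonumber\\
&-\bar a(\omega)\,\frac{\rho(\psi,x-v,\omega)}{m(\psi,x-v,\omega)}.
\end{align}
We need a function $g(\psi,x,\omega)$, free of $\lambda$, for which $e^{-\varphi/h}H(g)$ integrates almost to zero for every $\lambda$. We can choose $g$ to make $H(g)$ vanish on $v=0$. An integration by parts then replaces $H(g)$ by a term of order $h$, and the step can be repeated.

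To write this down, let $\nabla=\partial_x+\partial_v$, the gradient in $x$ at fixed $\lambda$. Let $\mathcal D_vf$ be the vector with components
$$
\frac{f(v_1,\ldots,v_l,0,\ldots,0)-f(v_1,\ldots,v_{l-1},0,\ldots,0)}{v_l},\qquad l=1,\ldots,p,
$$
so that $f=f|_{v=0}+v^\top\mathcal D_vf$. Let $\Gamma$ be the matrix with $j$th row $(\mathcal D_v\nabla_j\varphi)^\top$, where $\varphi=\varphi(\omega)$, and put $\mathcal Lf=\nabla^\top(\Gamma^{-\top}\mathcal D_vf)$. Starting from $E_0=0$, define $g_k$ and $E_{k+1}$ by
\begin{equation}\label{rec}
\{H(g_k)+E_k\}\big|_{v=0}=0,\qquad E_{k+1}=h\mathcal L\{H(g_k)+E_k\},
\end{equation}
taking the solution $g_k$ near $\rho/m$. The function $g=g_{k_n}$ is admissible by Lemma 2 in Appendix A. Our estimating equation is
\begin{equation}\label{eq}
w(S,\psi)-\omega-h\,g\big(\psi,x(S,\psi),\omega\big)=0 .
\end{equation}

Suppose that $S$ lies in a small fixed neighbourhood of $\Theta_1$. At $\psi=S_\psi$, the left side of (\ref{eq}) equals $-\omega+O(h)$ and has derivative $-\sigma(S)+O(h)$. It is therefore strictly decreasing on an interval of fixed length centred at $S_\psi$. For small $|\omega|$ it has exactly one root $\widetilde\psi_\alpha$ there, and
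\begin{equation}\label{wald}
\widetilde\psi_\alpha=S_\psi-\omega/\sigma(S)+O(\omega^2+h).
\end{equation}
The root decreases with $\alpha$, so the intervals $(-\infty,\widetilde\psi_\alpha]$ are nested. For other values of $S$, set $\widetilde\psi_\alpha=0$.

\paragraph{Theorem 1.} \emph{Under Condition S there is $c>0$ such that, for $\theta\in\Theta_1$ and $|u_\alpha|\le c\sqrt n$,}
\begin{equation}\label{cover}
\big|P_\theta(\widetilde\psi_\alpha\le\psi)-\alpha\big|\le e^{-cn}\min(\alpha,1-\alpha).
\end{equation}
\emph{The same bound holds for the event $\widetilde\psi_\alpha<\psi$.}

\medskip
We now compare $\widetilde\psi_\alpha$ with an arbitrary, possibly randomized, upper limit $\psi^\dagger$. Its undercoverage is
$$
\varepsilon=\sup_{\theta\in\Theta_1}\{P_\theta(\psi^\dagger<\psi)-\alpha\}_+ ,
$$
and we call it \emph{valid} if $\varepsilon=0$. For $\tau>0$, let $\overline P_\theta$ be the average of $P_{(\psi,\lambda')}$ when $\lambda'$ is normal with mean $\lambda$ and covariance $\tau^2\mathrm{Id}/n$, conditioned on $(\psi,\lambda')\in\Theta_1$.

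\paragraph{Theorem 2.} \emph{Assume Condition S and fix any $\tau>0$. There is $c>0$ such that, for all $\theta\in\Theta_0$, $|u_\alpha|\le c\sqrt n$ and $\Delta>0$, and every $\psi^\dagger$,}
\begin{equation}\label{opt}
\overline P_\theta(\widetilde\psi_\alpha\ge\psi+\Delta)\le\overline P_\theta(\psi^\dagger\ge\psi+\Delta)+\frac{2\varepsilon}{\alpha}+e^{-cn}.
\end{equation}

\medskip
The proofs are in Appendices B and C. They include $p=0$, with the integrals over $v$ and $\lambda$ omitted. Replacing $\psi$ by $-\psi$ gives the corresponding result for lower limits.

\paragraph{Remark 2.} The competitor in (\ref{opt}) may be designed with knowledge of $\theta$, $\Delta$ and $\tau$, whereas $\widetilde\psi_\alpha$ uses none of them. It need not be smooth, unbiased or equivariant. The averaging window can be any fixed fraction of a standard error. Without averaging, even Student's limit is not most accurate among valid limits (Lehmann and Stein, 1948).

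\paragraph{Remark 3.} Take $c$ from Theorem 1 and let $\alpha'=\alpha/(1+e^{-cn})$. Then $\widetilde\psi_{\alpha'}$ is valid at level $\alpha$. Theorem 2 at level $\alpha'$ shows that no valid limit improves on it by more than an exponentially small amount. Since $\widetilde\psi_{\alpha'}$ is bounded, integration over $\Delta$ gives the same conclusion for the expected excess $(\widetilde\psi_{\alpha'}-\psi)_+$ under $\overline P_\theta$.

\paragraph{Remark 4.} The estimates in the appendices give $\rho=\mathcal Dm+O(h)$ and $g=g_0+O(h)$. Hence
$$
g=\omega^{-1}\log\{m(\psi,x,\omega)/m(\psi,x,0)\}+O(h),
$$
an adjustment of the $r^*$ type. The profile score $-n\,\partial_\psi I(S,(\psi,x))$ is locally increasing in $w$ for given $(\psi,x)$. Thus (\ref{eq}) can also be written as a modified profile score equation.

\paragraph{Example 1.} \emph{Full exponential families.} Consider a random sample from the density $\exp\{\xi(\theta)^\top T(y)-K(\xi(\theta))\}$, with $T\in\mathbb R^d$. Let $\xi$ be an analytic diffeomorphism from a neighbourhood of a compact $\Theta$ into the interior of the natural parameter space. Assume that the characteristic functions of $T$ are bounded in some $L^k$, $k<\infty$, uniformly on $\Theta$. This holds for the normal family and, by Stirling's formula, for the gamma family.

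Let $\mu(\theta)=\E_\theta T$, and let $S\in\Theta$ solve $\mu(S)=\bar T$, with $S=\infty$ if there is no solution. Chernoff's bound gives (S1). Let $I(s,\theta)$ be the Kullback--Leibler divergence for one observation. Exponential tilting and Fourier inversion give the density of $S$ as
$$
e^{-nI(s,\theta)}|\det\mu'(s)|\Big(\frac n{2\pi}\Big)^d\int e^{n\{K(\xi(s)+\mathrm iz)-K(\xi(s))-\mathrm iz^\top\mu(s)\}}\dd z .
$$
Outside a small cube the characteristic functions have modulus at most $1-c$, uniformly in $s$ by compactness and continuity in total variation. By the $L^k$ bound, that part of the integral is $O(e^{-cn})$. Lemma 1 applies on the cube and gives (S2). Theorems 1 and 2 therefore hold unconditionally, although $\psi$ need not be a canonical parameter.

\paragraph{Example 2.} \emph{Normal mean with unknown variance.} Here the first, third and fourth cumulants in equation (8) of Pinheiro et al.\ (2018) vanish. Their limit solves $Z(\psi)=u_\alpha$, where
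$$
Z(\psi)=n(\bar y-\psi)\Big\{\sum_i(y_i-\psi)^2\Big\}^{-1/2}
$$
is strictly decreasing. At the true $\psi$, the density of $Z$ is proportional to $(1-z^2/n)_+^{(n-3)/2}$. Expanding it gives
$$
P(Z\le u_\alpha)=\alpha+\Phi'(u_\alpha)\frac{u_\alpha^3-3u_\alpha}{4n}+O(n^{-2}).
$$
Unless $u_\alpha\in\{0,\pm\sqrt3\}$, the error has exact order $n^{-1}$, rather than the order $n^{-3/2}$ stated in their equation (9). Their one-parameter result is not affected.

\paragraph{Example 3.} \emph{The exponential order cannot be improved in general.} We use analytic continuation of the power function, as in Linnik (1968). Let the $y_i$ be bivariate normal with identity covariance and mean $\mu=(\psi+\cosh\lambda,\sinh\lambda)$, a case of Example 1. For any statistic $\psi^\dagger$, the function $G(\lambda)=P_{(0,\lambda)}(\psi^\dagger\le0)-\alpha$ is entire. For $|\operatorname{Re}\lambda|\le1$ it satisfies $|G|\le e^{n|\operatorname{Im}\mu|^2/2}\le e^{2n}$. Let $\delta=\max_{[-1,1]}|G|$. The Phragm\'en--Lindel\"of principle on the half-strip $|s|\le1$, $t\ge0$ gives
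$$
\log|G(s+\mathrm it)|\le2n+e^{-\pi t/2}\cos(\pi s/2)\log\delta .
$$
The mean at $(0,\mathrm i\pi)$ equals the mean at $(-2,0)$, and $e^{\pi^2/2}<140$. Hence
$$
\delta\ge e^{-280n}\,\big|P_{(-2,0)}(\psi^\dagger\le0)-\alpha\big|^{140}.
$$
For a consistent limit and fixed $\alpha$, the last factor tends to $(1-\alpha)^{140}>0$.

\section{Conditional limits for regression models}

Most models have no sufficient statistic of dimension $d$. In curved models there is also no unconditionally most accurate limit, already at order $n^{-1}$ (Efron, 1975; Pfanzagl and Wefelmeyer, 1978). We show that conditioning on suitable residuals restores Condition S.

Let $y_1,\ldots,y_n$ be independent, with positive densities $f_i(y;\theta)$ on open subsets of a Euclidean space. Let $\Theta$ be compact and convex. Let $e_i(y_i,\theta)$ be a residual whose law under $P_\theta$ is free of $\theta$, such as the probability integral transform. Assume that $e_i(\cdot,\theta)$ is a diffeomorphism onto a fixed open set, with inverse $q_i(\cdot,\theta)$. Let $b_i$ be $\mathbb R^d$-valued functions of the residual with mean zero. The functions $e_i$, $q_i$ and $b_i$ are continuously differentiable in all their arguments.

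Write $e(y,\theta)$ and $q(e,\theta)$ for the full vectors, and put $B(e)=n^{-1}\sum_ib_i(e_i)$. Let $\widehat\theta$ maximize the likelihood over $\Theta$. Let $\check\theta$ be the root of $B(e(y,t))=0$ in $\operatorname{int}\Theta$ that is nearest to $\widehat\theta$. We condition on
$$
\check e=e(y,\check\theta),
$$
with $\check e=\infty$ if there is no unique nearest root. The data are recovered as $y=q(\check e,\check\theta)$.

Moving the data with the residuals held fixed is an idea of Fraser and Reid (1995) and Fraser, Fraser and Staicu (2010). Because our equation for $\check\theta$ involves the residuals alone, the resulting surfaces are level sets of a statistic, and the conditional density can be written exactly.

We assume the following, uniformly in $i$ and $n$.
\begin{itemize}
\item[(A1)] There is a convex open set $D\subset\mathbb C^d$ containing $\Theta$ such that, with $y^*=q_i(e_i(y,t'),t)$, the functions $\log f_i(y^*;\theta)$ and $b_i(e_i(y^*,\theta))$ of $(t',t,\theta)$ extend holomorphically to $D^3$. They are bounded there by $\mathcal M_i(y)$, where $\sup_{\theta\in\Theta}\E_\theta e^{c\mathcal M_i(y_i)}\le C$.
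\item[(A2)] For $t,\theta\in\Theta$, $\ n^{-1}\sum_i\E_t\log\{f_i(y_i;t)/f_i(y_i;\theta)\}\ge c|t-\theta|^2$.
\item[(A3)] For $\theta\in\Theta$, the singular values of the matrix
$$
n^{-1}\sum_i\E_\theta\{b_i(e_i(y_i,\theta))\,\partial_\theta\log f_i(y_i;\theta)^\top\}
$$
are at least $c$.
\end{itemize}

\paragraph{Theorem 3.} \emph{Under (A1)--(A3) there are sets $\mathcal E_n$, free of $\theta$, such that $P_\theta(\check e\notin\mathcal E_n)\le e^{-cn}$ on $\Theta_1$ and the model given $\check e=e$ satisfies Condition S uniformly in $e\in\mathcal E_n$. Construct $\widetilde\psi_\alpha$ in this conditional model, and put $\widetilde\psi_\alpha=\widehat\psi$ if $\check e\notin\mathcal E_n$. Then, for $e\in\mathcal E_n$, $\theta\in\Theta_1$ and $|u_\alpha|\le c\sqrt n$,}
$$
\big|P_\theta(\widetilde\psi_\alpha\le\psi\mid\check e=e)-\alpha\big|\le e^{-cn}\min(\alpha,1-\alpha).
$$
\emph{Theorem 2 holds with all probabilities conditional on $\check e=e$, and (\ref{cover}) also holds unconditionally. For fixed $\alpha$, the limit $\widetilde\psi_\alpha$ differs from the usual Wald limit by $O_p(n^{-1})$.}

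\medskip
The proof is in Appendix D. In the next two examples $\theta=(\beta,\gamma)$, the covariates $x_i$ and $z_i$ are bounded, and the eigenvalues of $n^{-1}\sum x_ix_i^\top$ and $n^{-1}\sum z_iz_i^\top$ are at least $c$. Appendix E verifies (A1)--(A3) on any compact convex $\Theta$.

\paragraph{Example 4.} \emph{Symmetric regression.} Let $y_i=x_i^\top\beta+\exp(z_i^\top\gamma)e_i$, where the density $f$ of $e_i$ is standard normal, or Student-$t$ with known degrees of freedom. Take $b_i=(x_i\chi_1,z_i\chi_2)$, with $\chi_1(e)=-f'(e)/f(e)$ and $\chi_2(e)=e\chi_1(e)-1$.

\paragraph{Example 5.} \emph{Beta regression.} Let $y_i$ be beta distributed with mean $\mu_i$ and precision $\phi_i$, where $\operatorname{logit}\mu_i=x_i^\top\beta$ and $\log\phi_i=z_i^\top\gamma$. Let $e_i$ be the probability integral transform. For a large fixed integer $k$, put $\chi_1(e)=(1-e)^k-1/(k+1)$ and $\chi_2(e)=\chi_1(1-e)$. Take $b_i=(x_i(\chi_1-\chi_2),z_i(\chi_1+\chi_2))$.

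\section{Concluding remarks}

Conditional exactness and greatest accuracy are usually associated with location--scale models and canonical parameters. We have shown that, up to exponentially small errors and local averaging, both extend to a broad class of analytic models.

The results are asymptotic. We have not computed the constants or studied the limits numerically, and we make no claim about small samples. The conditional limits depend on the choice of residuals and of the functions $b_i$. We do not claim exact equivariance, which the limits of Pinheiro et al.\ (2018) have. Discrete data, growing dimension and noncompact parameter sets are not treated.

\appendix

\section{Two lemmas}

Below, $z$ denotes additional variables, and $\mathcal C$ is a sufficiently small fixed cube centred at zero.

\paragraph{Lemma 1.} \emph{Let $F(v,z)$ and $a(v,z)$, with $v\in\mathbb C^p$, be admissible at a real point $(0,z^0)$. Suppose that at this point $\partial_vF=0$ and $\partial_v^2F$ is real with eigenvalues at least $c$. Then the nearby critical point $v^*(z)$, the critical value $F^*(z)$ and}
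$$
M(z)=(2\pi h)^{-p/2}\int_{\mathcal C}e^{-\{F(v^*+v,z)-F^*(z)\}/h}a(v^*+v,z)\dd v
$$
\emph{are admissible, and $M=a\,(\det\partial_v^2F)^{-1/2}|_{v=v^*}+O(h)$. Replacing $\mathcal C$ by another small set that contains a fixed neighbourhood of zero changes $M$ by $O(e^{-cn})$.}

\medskip\noindent\emph{Proof.} The implicit function theorem gives $v^*$. For small real $v$ and complex $z$ near $z^0$, Taylor's formula gives $\operatorname{Re}\{F(v^*+v,z)-F^*(z)\}\ge c|v|^2$. So $M$ is holomorphic and bounded, and the last claim follows. The expansion is Laplace's approximation. \hfill$\square$

\medskip
The next proof shrinks a complex domain by $O(h)$ in each of $O(1/h)$ steps. This device is due to Neishtadt (1984) in averaging theory; see Sj\"ostrand (1982) for related estimates of analytic Laplace integrals.

\paragraph{Lemma 2.} \emph{Let $\varphi(x,v,z)$ be admissible at a real point $(x^0,0,z^0)$ and vanish to second order on $v=0$. Suppose that the eigenvalues of $\partial_v^2\varphi$ at this point are at least $c$. Let $H(g;x,v,z)$ be admissible at a real point $(g^0,x^0,0,z^0)$, with $|g^0|\le C$, and suppose that $H=O(h)$ and $|\partial_gH|\ge c$ there. If $c_*$ is small enough, the function $g=g_{k_n}$ defined by (\ref{rec}), with the solutions near $g^0$, is admissible and $g=g_0+O(h)$. For real $(\lambda,z)$ near $(x^0,z^0)$, with $x=\lambda+v$,}
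$$
\int_{\mathcal C}e^{-\varphi(x,v,z)/h}H(g(x,z);x,v,z)\dd v=O(e^{-cn}).
$$

\noindent\emph{Proof.} We have $\nabla\varphi=\Gamma v$, and $\Gamma=\partial_v^2\varphi$ on $v=0$. So $\Gamma^{-1}$ is admissible. If $f$ vanishes on $v=0$, then $f=(\nabla\varphi)^\top\Gamma^{-\top}\mathcal D_vf$, and hence
\begin{equation}\label{parts}
e^{-\varphi/h}(f-h\mathcal Lf)=-h\,\nabla^\top\big(e^{-\varphi/h}\,\Gamma^{-\top}\mathcal D_vf\big).
\end{equation}

Fix a small $R>0$. For $|E|\le c$, the equation $H(g;x,0,z)+E=0$ has a unique solution near $g^0$ on the polydisc of radius $2R$ around the base point. This solution is holomorphic, and it is Lipschitz in $E$ with constant $C$.

Let $\|\cdot\|_k$ be the supremum over the polydisc in $(x,v,z)$ of radius $R-kKh$, where $K$ is to be chosen and $kKh\le R/2$. Schwarz's lemma gives $\|\mathcal D_vf\|_k\le C\|f\|_k$, with no loss of radius. Cauchy's estimate then gives
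$$
\|h\mathcal Lf\|_{k+1}\le(C/K)\|f\|_k .
$$
Using the radius $2R$ at the first step, we get $\|E_1\|_1\le Ch$. Put $G_k=H(g_k)+E_k$. As long as the $E_k$ remain small, $\|G_k-G_{k-1}\|_k\le C\|E_k-E_{k-1}\|_k$, and therefore
$$
\|E_{k+1}-E_k\|_{k+1}\le(C/K)\|E_k-E_{k-1}\|_k .
$$
Take $K\ge2C$ and $c_*\le R/(4K)$. By induction, $\|E_{k+1}-E_k\|_{k+1}\le Ch2^{-k}$ for $k\le k_n$. In particular all $E_k$ are $O(h)$, so the recursion is well defined and the claims about $g$ follow.

Finally, for $k=k_n$,
$$
H(g_k)=(G_k-h\mathcal LG_k)+(E_{k+1}-E_k).
$$
The second term is $O(2^{-k_n})$. Since $G_k$ vanishes on $v=0$, (\ref{parts}) turns the integral of the first term into an integral over the boundary of $\mathcal C$, where $\varphi\ge c$. \hfill$\square$

\section{Proof of (\ref{tail}) and Theorem 1}

By Lemma 1, $m$ is admissible and bounded away from zero. On discs of radius $R-kKh$ in $w$, the Schwarz and Cauchy estimates used above give $|m_k|\le Ch2^{-k}$ for $1\le k\le k_n$. Hence $\rho$ is admissible, with bounds that do not depend on $c_*$. Summing the identities $m_k-m_{k+1}=m_k(0)+(w-h\partial_w)\mathcal Dm_k$ gives
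$$
m=m_*+(w-h\partial_w)\rho+O(e^{-cn}),\qquad m_*=\sum_{k<k_n}m_k(0).
$$
Also $N_h\,(w-h\partial_w)\rho=-h\,\partial_w(N_h\rho)$. Fix a small $\eta>0$. By (S1) and (\ref{joint}), for $|\omega|\le\eta$,
\begin{align*}
P_\theta(W\le\omega)&=\int_{-\eta}^{\omega}N_h(w)m(w)\dd w+O(e^{-cn})\\
&=m_*\Phi(\omega\sqrt n)-hN_h(\omega)\rho(\omega)+O(e^{-cn}).
\end{align*}
Taking $\omega=\eta$ shows that $m_*=1+O(e^{-cn})$. This proves (\ref{tail}) for every $p$.

At $v=0$ and $\omega=0$, (\ref{H}) gives $H(g)=\bar a\,(g-\rho/m)+O(h)$ for bounded complex $g$. So Lemma 2 applies with $z=(\psi,\omega)$ and $g^0=\rho/m$. The recursion does not refer to the base point. It therefore defines a single function $g$ on a neighbourhood of $\Theta_1\times\{0\}$.

Substitute $w=\omega+ht$ in (\ref{joint}). Up to $O(e^{-cn})$, the difference $P_\theta\{W\le\omega+hg(\psi,X,\omega)\}-P_\theta(W\le\omega)$ equals
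$$
hN_h(\omega)(2\pi h)^{-p/2}\int_{\mathcal C}e^{-\varphi(\omega)/h}\Big\{H(g)+\bar a(\omega)\frac{\rho}{m}\Big\}\dd v .
$$
The ratio $\rho/m$ is constant in this integral, because $x-v=\lambda$. By Lemma 2 and the definition of $m$, the expression is $hN_h(\omega)\rho(\omega)+O(e^{-cn})$. Adding (\ref{tail}) gives
$$
P_\theta\{W\le\omega+hg(\psi,X,\omega)\}=\alpha+O(e^{-c_1n})
$$
for some $c_1>0$, uniformly for small $|\omega|$.

The left side of (\ref{eq}) is strictly decreasing. So this event coincides with $\{\widetilde\psi_\alpha\le\psi\}$ when $|S-\theta|$ is small, and on that set $\widetilde\psi_\alpha=\psi$ has probability zero. The remaining set is exponentially unlikely by (S1). Finally, $\min(\alpha,1-\alpha)\ge e^{-c^2n}$ for $|u_\alpha|\le c\sqrt n$. Choosing $c$ small gives (\ref{cover}). \hfill$\square$

\section{Proof of Theorem 2}

We follow the method of least favourable distributions (Lehmann and Stein, 1948). The task is to construct a positive measure on the null hypothesis for which our test is, up to an exponentially small error, a Neyman--Pearson test.

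\paragraph{Step 1: coordinates.} For any fixed $\Delta_0>0$ and sufficiently small $|\omega|$, (\ref{wald}) and (S1) make the left side of (\ref{opt}) exponentially small when $\Delta\ge\Delta_0$. We may therefore assume that $z=(\omega,\Delta)$ is as small as we wish.

Put $\psi^0=\psi+\Delta$, and translate the nuisance parameter so that the averaging is centred at zero. From now on $\psi^0$ is fixed, while $z$ and $\lambda$ are variables. All constants are uniform in the base point $(\psi^0,0)$.

Use the coordinates $(w,x)$ attached to $\psi^0$, and put $r=w-\omega-hg(\psi^0,x,\omega)$. Near the origin, the test $\chi^*=1\{\widetilde\psi_\alpha<\psi^0\}$ equals $1\{r<0\}$. Under $(\psi^0-\Delta,\lambda)$, the density of $(r,x)$ is
$$
(2\pi h)^{-d/2}e^{-J_1/h}a_1\{1+O(e^{-cn})\}.
$$
Here $J_1(r,x,\lambda,z)$ is $I$ evaluated at $w=\omega+r$. The shift $hg$ changes $I/h$ by an admissible function, which we absorb into the positive admissible factor $a_1$. Let $\Lambda=i_{\lambda\lambda}$, $\ell=\Lambda^{-1}i_{\lambda\psi}$ and $\sigma$ be evaluated at the base point. Up to terms of third order,
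\begin{equation}\label{quad}
J_1=\tfrac12(\omega+r+\sigma\Delta)^2+\tfrac12(x-\lambda+\ell\Delta)^\top\Lambda(x-\lambda+\ell\Delta).
\end{equation}
Let $J_0$ and $a_0$ be $J_1$ and $a_1$ with $\Delta$ set to zero. They describe the density under $(\psi^0,\lambda)$.

On a small cube, consider the measures
\begin{align*}
\pi_1(\mathrm d\lambda)&=(2\pi h\tau^2)^{-p/2}e^{-V_1(\lambda)/h}\dd\lambda,\qquad V_1(\lambda)=|\lambda|^2/(2\tau^2),\\
\pi_0(\mathrm d\lambda)&=(2\pi h\tau^2)^{-p/2}e^{-V_0(\lambda,z)/h}\{1+\Delta\,\zeta(\lambda,z)\}\dd\lambda .
\end{align*}
The first differs from the averaging law in (\ref{opt}) by $O(e^{-cn})$ in total variation. We now choose $V_0$ and $\zeta$.

\paragraph{Step 2: the exponent of $\pi_0$.} Extrema in this step are local, and they extend to complex arguments as critical values. Put $F_1(r,x,z)=\min_\lambda(J_1+V_1)$. By (\ref{quad}), at the origin
$$
\partial_x^2(J_0-F_1)=\Lambda-(\Lambda^{-1}+\tau^2\mathrm{Id})^{-1}=:\Lambda' .
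$$
This matrix is uniformly positive definite because $\tau>0$. Hence
$$
V_0(\lambda,z)=\max_x\,(F_1-J_0)\big|_{r=0}
$$
is admissible. Its maximizer $x'(\lambda,z)$ has derivative $\Lambda'^{-1}\Lambda$ in $\lambda$ at the origin, so $\lambda\mapsto x'$ is an admissible change of variables.

The function
$$
\varphi^\circ=(J_0+V_0-F_1)\big|_{r=0}
$$
is nonnegative at real arguments. It vanishes to second order on $x'=x$, and its Hessian in $x'-x$ at the origin is $\Lambda'$. Thus $F_0=\min_\lambda(J_0+V_0)$ satisfies
\begin{equation}\label{Fmatch}
F_0=F_1\quad\text{on }r=0 .
\end{equation}

When $\Delta=0$ we have $F_1-J_0\le V_1$, with equality if $\lambda$ is the minimizer that defines $F_1$. That minimizer is a locally invertible function of $x$. It follows that $V_0=V_1$, and hence $F_0=F_1$ for all $r$, when $\Delta=0$.

\paragraph{Step 3: the amplitude of $\pi_0$.} Apply Lemma 1 in the variable $\lambda$. Let $M_1(r,x,z)$ be the function obtained from $J_1+V_1$ and $a_1$. For admissible $f(\lambda,z)$, let $M[f]$ be the function obtained from $J_0+V_0$ and $a_0f$. Use the same cube for $M_1$ and $M[1]$. Both are bounded away from zero, and they coincide when $\Delta=0$. Hence
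$$
Q(x,z)=\frac{M_1-M[1]}{\Delta\,M[1]}\bigg|_{r=0}
$$
is admissible.

Now apply Lemma 2 with the roles of data and parameter exchanged. The integration variable is $x'$, the fixed variable is $x$, the difference is $v=x'-x$, and the phase is $\varphi^\circ$. In place of $H$ take the linear function
$$
\zeta\longmapsto a_0|_{r=0}\;\big|\det(\partial\lambda/\partial x')\big|\;\{\zeta-Q(x,z)\}.
$$
We obtain an admissible $\zeta(\lambda,z)$ such that $M[\zeta]=Q\,M[1]+O(e^{-cn})$ on $r=0$, for real $(x,z)$ near zero. The measure $\pi_0$ is positive for small $\Delta$. The admissible function $M_0=M[1]+\Delta M[\zeta]$ equals $M_1$ when $\Delta=0$, and at real arguments
\begin{equation}\label{Mmatch}
M_0=M_1+O(e^{-cn})\quad\text{on }r=0 .
\end{equation}

\paragraph{Step 4: the likelihood ratio.} Let $p_1$ be the density of $(r,x)$ under $\int P_{(\psi^0-\Delta,\lambda)}\,\pi_1(\mathrm d\lambda)$, and let $p_0$ be its density under $\int P_{(\psi^0,\lambda)}\,\pi_0(\mathrm d\lambda)$. By Lemma 1, near the origin,
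$$
\log(p_1/p_0)=-G/h+O(e^{-cn}),\qquad G=F_1-F_0-h\log(M_1/M_0).
$$
The function $G$ is admissible and vanishes when $\Delta=0$, so $\partial_rG/\Delta$ is admissible.

The derivative $\partial_rF_j$ equals $\partial_rJ_j$ at the minimizing $\lambda$, and both minimizers vanish at the origin. By (\ref{quad}), $\partial_r(F_1-F_0)=\sigma\Delta$ up to terms of second order. Therefore
$$
\partial_rG=\Delta\{\sigma+O(|r|+|x|+|z|+h)\}.
$$
This is nonnegative for $(r,x)$ in a small fixed cube $\mathcal B$ and small $z$ with $\Delta\ge0$. By (\ref{Fmatch}) and (\ref{Mmatch}), $G/h=O(e^{-cn})$ on $r=0$. Hence, on $\mathcal B$,
\begin{equation}\label{sign}
p_0\le(1+e^{-cn})p_1\ \text{ if }r\le0,\qquad p_0\ge(1-e^{-cn})p_1\ \text{ if }r\ge0 .
\end{equation}

\paragraph{Step 5: comparison of tests.} Since $|V_0-V_1|\le C\Delta$, we have $\pi_0\le Ce^{C\Delta n}\pi_1$. By (S1) and the normal tails of $\pi_1$, both mixtures give the complement of $\mathcal B$ mass $O(e^{C\Delta n-cn})$, with $c$ independent of the small vector $z$. Theorem 1 likewise gives
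$$
\int\big|\E_{(\psi^0,\lambda)}\chi^*-\alpha\big|\,\pi_0(\mathrm d\lambda)=O(e^{C\Delta n-cn}).
$$
Take $\Delta_0$ so small that these errors are exponentially small.

Let $\chi$ be any test. By Condition S, on $\mathcal B$ we may replace it by its conditional expectation given $S$, which is free of $\theta$. By (\ref{sign}), $(\chi-\chi^*)(p_1-p_0)\le e^{-cn}p_1$ on $\mathcal B$. Integration gives
$$
\int\E_{(\psi^0-\Delta,\lambda)}(\chi-\chi^*)\,\pi_1(\mathrm d\lambda)\le\int\big(\E_{(\psi^0,\lambda)}\chi-\alpha\big)\,\pi_0(\mathrm d\lambda)+O(e^{-cn}).
$$
With $\chi=0$, this shows that the total mass of $\pi_0$ is at most $2/\alpha$. With $\chi=1\{\psi^\dagger<\psi^0\}$, the right side is then at most $2\varepsilon/\alpha+O(e^{-cn})$. This proves (\ref{opt}). \hfill$\square$

\section{Proof of Theorem 3}

\paragraph{Step 1: the set $\mathcal E_n$.} For a residual vector $e$, put
$$
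L_e(t,\theta)=n^{-1}\sum_i\log f_i(q_i(e_i,t);\theta),\qquad B_e(t,\theta)=B\big(e(y,\theta)\big)\big|_{y=q(e,t)}.
$$
Let $\bar L$ and $\bar B$ be their means when $e$ has the law of the true residuals. All four functions are holomorphic on $D^2$ by (A1). Fix a convex neighbourhood $D_1$ of $\Theta$ with compact closure in $D$, and define
$$
\delta(e)=\sup_{D_1^2}\big(|L_e-\bar L|+|B_e-\bar B|\big),\qquad \mathcal E_n=\{e:B(e)=0,\ \delta(e)\le\delta_0\},
$$
where $\delta_0$ is small and fixed.

The divergence in (A2) is $\bar L(t,t)-\bar L(t,\theta)$. Differentiating $\bar B(t,t)=0$ shows that $-\partial_\theta\bar B(t,\theta)|_{\theta=t}$ is the matrix in (A3). Suppose that $\delta(e)\le\delta_0$, that $t$ lies in a fixed compact subset of $\operatorname{int}\Theta$, and that $y=q(e,t)$. By (A2), $|\widehat\theta-t|\le C\delta(e)^{1/2}$. By (A3), Cauchy's estimate and the inverse function theorem, $B_e(t,\cdot)$ has exactly one zero in a ball of fixed radius around $t$. For small $\delta_0$ this zero is $\check\theta$. Since $B_e(t,t)=B(e)$,
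\begin{equation}\label{root}
|\check\theta-t|\le C|B(e)|\le C\delta(e).
\end{equation}

Now let $\theta\in\Theta_1$ be the true value. Let $\delta_n$ be the supremum over $D_1^3$ of the deviations of the sample averages of the two functions in (A1) from their means. These averages have Lipschitz constant at most $Cn^{-1}\sum_i\mathcal M_i(y_i)$. Bernstein's inequality on a finite net therefore gives $P_\theta(\delta_n>\eta)=O(e^{-c_\eta n})$ for each $\eta>0$. The supremum of a holomorphic function is bounded by a multiple of its $L^2$ norm on a larger set, so also $\E_\theta\delta_n^2=O(n^{-1})$.

At $t'=\theta$ the two means are $\bar L$ and $\bar B$, and they are Lipschitz in $t'$. Applying (\ref{root}) to the true residuals gives $|\check\theta-\theta|\le C\delta_n$ when $\delta_n$ is small. Hence $\delta(\check e)\le C\delta_n$, and $P_\theta(\check e\notin\mathcal E_n)\le e^{-cn}$.

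\paragraph{Step 2: the conditional density.} For $e\in\mathcal E_n$, the function
$$
j(t)=\big|\det\partial_\theta B_e(t,\theta)|_{\theta=t}\big|
$$
is admissible and bounded away from zero on $\Theta$. In particular $B'(e)$ has rank $d$, so $\{B=0\}$ is a manifold near $e$.

Consider the map $(e,t)\mapsto y=q(e,t)$, with $e$ on this manifold. We have $(\partial_eq)^{-1}\partial_tq=-\partial_te(y,t)$. Projecting these $d$ vectors on the normal space of the manifold shows that the Jacobian of the map is
$$
|\det\partial_eq|\;j(t)\;\det\{B'(e)B'(e)^\top\}^{-1/2}.
$$
Moreover, $|\det\partial_eq|$ is the joint density of the true residuals at $e$ divided by $\prod_if_i(y_i;t)$. Factors that depend only on $e$ cancel on conditioning. Thus, given $\check e=e$, the density of $\check\theta$ is exactly proportional to
\begin{equation}\label{exact}
\exp\{n\,l(t,\theta)\}\,j(t)\,1\{\check\theta(q(e,t))=t\},\qquad l(t,\theta)=L_e(t,\theta)-L_e(t,t).
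\end{equation}
Since $B(e)=0$, (\ref{root}) shows that the indicator equals one on any prescribed compact subset of $\operatorname{int}\Theta$, provided that $\delta_0$ is small.

\paragraph{Step 3: Condition S.} The function $-l$ vanishes on the diagonal and is within $2\delta(e)$ of the divergence in (A2) on $D_1^2$. So there is a fixed $\eta_0>0$ with the following properties, once $\delta_0$ is small. The function $l(\cdot,\theta)$ is uniformly strictly concave for $|t-\theta|\le\eta_0$, and $l\le-c$ elsewhere on $\Theta$. Its maximizer $t^*(\theta)$ and its maximum $\kappa(\theta)\ge0$ are admissible. On a complex neighbourhood, and hence also for their derivatives,
\begin{equation}\label{kappa}
t^*(\theta)-\theta=O(\delta(e)),\qquad \kappa(\theta)=O(\delta(e)^2).
\end{equation}

In particular $t^*$ is one-to-one on a convex neighbourhood of $\Theta_1$. Put $S=(t^*)^{-1}(\check\theta)$ if $\check\theta$ lies in the image of this neighbourhood, and $S=\infty$ otherwise. Given $\check e$, a finite value of $S$ determines the data. Put
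$$
I(s,\theta)=\kappa(\theta)-l(t^*(s),\theta).
$$
This function vanishes to second order on the diagonal, with uniformly positive definite Hessian. By Lemma 1, the integral of (\ref{exact}) is
$$
(2\pi h)^{d/2}\exp\{n\kappa(\theta)\}M(\theta)\{1+O(e^{-cn})\},
$$
with $M$ admissible and bounded away from zero. This gives (S2), with $a(s,\theta)=j(t^*(s))\det\{\partial_st^*(s)\}/M(\theta)$. Strict concavity and the bound $l\le-c$ give (S1).

All constants are uniform in $e\in\mathcal E_n$, so Theorems 1 and 2 hold conditionally. Averaging over $\check e$, using Step 1 and decreasing $c$, gives the unconditional bound (\ref{cover}).

\paragraph{Step 4: efficiency.} Up to an additive constant, $-I(S,\cdot)$ is the average log-likelihood minus $\kappa$, and it is locally maximized at $S$. By (\ref{kappa}) and Step 1, $\kappa$ and its first two derivatives are $O_p(n^{-1})$. Local strict concavity of the log-likelihood gives $S=\widehat\theta+O_p(n^{-1})$. Also $i(S)$ equals the average Fisher information at $\widehat\theta$ up to $O_p(n^{-1/2})$. The last assertion now follows from (\ref{wald}). \hfill$\square$

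\section{Symmetric and beta regression: conditions}

In both models the two-parameter family for one observation is identifiable and has nonsingular information. On compact sets, its divergence is therefore at least $c$ times the squared distance between the two pairs of linear predictors. The design assumption then gives (A2).

\paragraph{Symmetric regression.} The residual $e_i(y^*,\theta)$ is affine in $y$, with holomorphic coefficients. If $D$ is a thin neighbourhood of $\Theta$, the slope is close to a compact set of positive numbers and the intercept is close to a compact real set. For normal errors, (A1) holds with $\mathcal M_i=C(1+y^2)$.

For Student errors with $\nu$ degrees of freedom, $\operatorname{Re}\{\nu+e_i(y^*,\theta)^2\}\ge c(1+y^2)$. So (A1) holds with $\mathcal M_i=C\{1+\log(1+|y|)\}$, which has a small exponential moment for every $\nu>0$.

By symmetry, the matrix in (A3) is block diagonal. Its blocks are
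$$
\E(\chi_1^2)\,n^{-1}\sum_i\exp(-z_i^\top\gamma)\,x_ix_i^\top\quad\text{and}\quad\E(\chi_2^2)\,n^{-1}\sum_iz_iz_i^\top,
$$
and both are uniformly positive definite.

\paragraph{Beta regression.} Let $k_1=\mu\phi$ and $k_2=(1-\mu)\phi$ be the shape parameters. For $y$ in a compact subset of $(0,1)$, the functions in (A1) are jointly real analytic, so they have bounded extensions by compactness.

Near $y=0$, the distribution function is $\exp\{k_1\log y+G(y;k_1,k_2)\}$, where $G$ is holomorphic and bounded for small complex $y$ and shapes near a compact real set. Thus $\xi=\log y^*$ solves
$$
k_1\xi+G(\exp\xi;k_1,k_2)=k_1'\log y+G(y;k_1',k_2'),
$$
where the unprimed and primed shapes correspond to $t$ and $t'$. For small $y$, the contraction principle gives a holomorphic solution $\xi=(k_1'/k_1)\log y+O(1)$. If $D$ is thin, the shapes are nearly real and positive. Then $y^*$ is small, and $\log(1-y^*)$ and $e_i(y^*,\theta)$ are holomorphic and bounded. The endpoint $y=1$ is symmetric. So (A1) holds with $\mathcal M_i=C\{1+|\log y|+|\log(1-y)|\}$.

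In terms of the uniform residual $e$, the scores for $\log k_1$ and $\log k_2$ are $\log e+O(1)$ and $\log(1-e)+O(1)$, uniformly on compact parameter sets. Their covariance matrix with $(\chi_1,\chi_2)$ is therefore
$$
-\frac{\log k}{k}\{\mathrm{Id}+O(1/\log k)\}.
$$
We also have $\log k_1-\log k_2=x_i^\top\beta$ and $\log k_1+\log k_2=2z_i^\top\gamma+\log\{\mu_i(1-\mu_i)\}$. Hence the matrix in (A3), multiplied by $-k/\log k$, is within $O(1/\log k)$ of a bounded block triangular matrix with diagonal blocks $n^{-1}\sum x_ix_i^\top$ and $2n^{-1}\sum z_iz_i^\top$. This gives (A3) for a large fixed $k$.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barndorff-Nielsen, O.E. (1986). Inference on full or partial parameters based on the standardized signed log likelihood ratio. \emph{Biometrika} 73, 307--322.
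\item Beran, R. (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74, 457--468.
\item Bleistein, N. (1966). Uniform asymptotic expansions of integrals with stationary point near algebraic singularity. \emph{Comm. Pure Appl. Math.} 19, 353--370.
\item Davison, A.C. and Reid, N. (2021). The tangent exponential model. arXiv:2106.10496.
\item DiCiccio, T.J. and Young, G.A. (2008). Conditional properties of unconditional parametric bootstrap procedures for inference in exponential families. \emph{Biometrika} 95, 747--758.
\item Efron, B. (1975). Defining the curvature of a statistical problem. \emph{Ann. Statist.} 3, 1189--1242.
\item Elliott, G., M\"uller, U.K. and Watson, M.W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83, 771--811.
\item Fisher, R.A. (1934). Two new properties of mathematical likelihood. \emph{Proc. R. Soc. A} 144, 285--307.
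\item Fraser, A.M., Fraser, D.A.S. and Staicu, A.-M. (2010). Second order ancillary: a differential view from continuity. \emph{Bernoulli} 16, 1208--1223.
\item Fraser, D.A.S. and Reid, N. (1995). Ancillaries and third order significance. \emph{Utilitas Math.} 47, 33--53.
\item He, S., Lam, H. and Yan, Y. (2026). Studentized cheap bootstrap: achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.
\item Chernoff, H. (1949). Asymptotic Studentization in testing of hypotheses. \emph{Ann. Math. Statist.} 20, 268--278.
\item Lee, S.M.S. and Young, G.A. (2005). Parametric bootstrapping with nuisance parameters. \emph{Statist. Probab. Lett.} 71, 143--153.
\item Lehmann, E.L. and Scheff\'e, H. (1955). Completeness, similar regions, and unbiased estimation II. \emph{Sankhy\=a} 15, 219--236.
\item Lehmann, E.L. and Stein, C. (1948). Most powerful tests of composite hypotheses I. \emph{Ann. Math. Statist.} 19, 495--516.
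\item Linnik, Yu.V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\item Lugannani, R. and Rice, S. (1980). Saddle point approximation for the distribution of the sum of independent random variables. \emph{Adv. Appl. Probab.} 12, 475--490.
\item Neishtadt, A.I. (1984). The separation of motions in systems with rapidly rotating phase. \emph{J. Appl. Math. Mech.} 48, 133--139.
\item Pfanzagl, J. and Wefelmeyer, W. (1978). An asymptotically complete class of tests. \emph{Z. Wahrsch. Verw. Gebiete} 45, 49--72.
\item Pinheiro, E.C., Ferrari, S.L.P. and Medeiros, F.M.C. (2018). Higher-order approximate confidence intervals. arXiv:1811.11031.
\item Sj\"ostrand, J. (1982). Singularit\'es analytiques microlocales. \emph{Ast\'erisque} 95.
\item Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. \emph{Trans. Amer. Math. Soc.} 54, 426--482.
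\item Welch, B.L. (1947). The generalization of `Student's' problem when several different population variances are involved. \emph{Biometrika} 34, 28--35.
\item Withers, C.S. (1989). Accurate confidence intervals when nuisance parameters are present. \emph{Comm. Statist. Theory Methods} 18, 4229--4259.
\end{list}

\end{document}
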